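# The Price of the Sufficient Statistic in On-line Density Estimation with the Exponential Family

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard on-line algorithms for density estimation predict from the average of the past examples, which is the sufficient statistic. We determine what this costs when the examples come in arbitrary order from an unknown compact subset of the expectation space. In every regular exponential family of dimension $d$, the incremental off-line and forward algorithms of Azoury and Warmuth are asymptotically within a factor $d$ of the best possible relative loss. No algorithm that predicts from the sufficient statistic can guarantee a smaller factor in all families. Such an algorithm can attain the factor one if and only if $d=1$ or the family is Gaussian with fixed covariance. Yet in every family the factor one is attained by an algorithm that also stores the empirical covariance and uses it to correct the bias of the natural parameter.

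## 1 Introduction

Take a Gaussian with unit covariance, and let the examples come from a ball of radius $r$. Suppose that in each trial we predict with the average of the earlier examples. After $T$ trials our total loss exceeds that of the best off-line mean by at most $(r^2/2)\ln T+O(1)$ [AW99]. This excess is called the *relative loss*. No algorithm can improve the coefficient of $\ln T$, even if it is told the ball [TW00a]. So in this case an algorithm that stores only the average, and knows nothing about the range of the examples, is optimal to leading order.

Azoury and Warmuth [AW99] derived averaging algorithms for all exponential families, with the aim of obtaining the best relative loss bounds. They treated the Bernoulli, the Gaussian and the Gamma, and expected other families to need separate analyses. They closed with a concern. The average ignores the order of the examples but the total loss does not, and an adversary might profit from this.

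We find out how much the adversary can gain and how to stop it. Say that an algorithm has *ratio* $\lambda$ if, on every compact set of examples, its worst-case coefficient of $\ln T$ is at most $\lambda$ times that of the best algorithm designed for that set. Call an algorithm *sum-based* if it sees the past only through the number of examples and their sum. We prove the following for regular families of dimension $d$.

1. The averaging algorithms have ratio $d$ in every family (Theorem 3.6).
2. For every $\lambda<d$ there is a family in which no sum-based algorithm has ratio $\lambda$ (Theorem 5.2).
3. A family admits a sum-based algorithm of ratio one if and only if $d=1$ or the family is Gaussian with fixed covariance (Theorem 5.3).
4. In every family, an explicit algorithm that stores the mean and covariance of the past examples has ratio one (Theorem 3.4).

Thus the sufficient statistic does not suffice for on-line learning, although it determines the total loss of every off-line parameter. The reason is that the relative loss of averaging contains a line integral along the path of the running average. An adversary who drives the average around a loop collects this integral on every lap.

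Our examples may be any points of a compact subset of the open expectation space. For a discrete family this includes averages of batches of observations, and it excludes boundary points such as single coin flips. The predictions always belong to the family.

## Overview of previous work

Takimoto and Warmuth found the minimax algorithm for the Gaussian [TW00a], and Koolen, Malek and Bartlett treated further quadratic games [KMB14]. Logarithmic bounds for other exponential families appear in [TW00b, KG11]. Abernethy, Agarwal, Bartlett and Rakhlin [AABR09] expressed the minimax relative loss through random sequences. For proper losses on $k$ labels, Frongillo, Luo, Mehta and Schneider [FLMS26] recently gave one algorithm that is within a factor $O(k\log T)$ of the optimum for every loss.

The closest work is that of Grünwald and de Rooij [GdR05]. For independent examples from a distribution outside a one-dimensional family, they showed that averaging has a coefficient equal to half the ratio of the true variance to the model variance. Grünwald and Kotłowski [GK10] proved a corresponding lower bound for all predictions within the family. In several dimensions this ratio becomes the trace in Takeuchi's information criterion [Tak76]. Its role as the optimal coefficient is therefore to be expected. Our subject is which algorithms attain it in every order. Predictions from outside the family can achieve the coefficient $d/2$ [Ris96, KGdR10], but that is a different game.

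We borrow three tools. Our correction is, to first order, Quenouille's jackknife [Que56]. The potential behind the factor $d$ is the universal barrier of Nesterov and Nemirovskii [NN94]. The lower bound in Theorem 3.4 is the familiar argument with a Beta or Dirichlet prior, as in [Vov01].

## Outline

Section 2 fixes the notation. Section 3 proves the upper bounds. In Section 4 we introduce periodic orders and apply them to the multinomial and the Poisson. Section 5 contains the lower bounds for all sum-based algorithms. Section 6 relates our correction to bias reduction, and Section 7 lists open problems.

## 2 Exponential Families and Relative Loss

Consider the densities $\exp(\theta\cdot x-G(\theta))P_0(x)$ on $\mathbf R^d$. We assume that the natural parameter space $\Theta$ is open and that the distributions are not concentrated on a hyperplane. We call such a family *regular*.

### 2.1 The Two Parametrizations

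The following facts are standard [BN78]. The expectation space $\mathbf M=\nabla G(\Theta)$ is open and convex. The conjugate $F(\mu)=\sup_\theta(\theta\cdot\mu-G(\theta))$ is smooth on $\mathbf M$, and $f=\nabla F$ is the inverse of $\nabla G$. The Hessian $H(\mu)=\nabla^2F(\mu)$ is the inverse covariance of the member with mean $\mu$. With $'$ denoting the transpose, let

$$\Delta_F(\tilde\mu,\mu)=F(\tilde\mu)-F(\mu)-f(\mu)\cdot(\tilde\mu-\mu),\qquad q(x,\mu)=\tfrac12(x-\mu)'H(\mu)(x-\mu).$$

In trial $t$ the algorithm chooses $\theta_t\in\Theta$ and then receives $x_t$. Up to a term free of $\theta$, the negative log-likelihood is $L_t(\theta)=G(\theta)-\theta\cdot x_t$. Let $\bar x_t$ be the average of the first $t$ examples. The relative loss is

$$R_T=\sum_{t=1}^TL_t(\theta_t)-\min_\theta\sum_{t=1}^TL_t(\theta)=\sum_{t=1}^TL_t(\theta_t)+TF(\bar x_T).$$

The examples lie in a compact set $X\subset\mathbf M$. Constants in $O(\cdot)$ may depend on the family, on $X$ and on fixed parameters, but not on $t$, $T$ or the sequence. Charging the off-line algorithm for a prior, as in [AW99], changes $R_T$ by $O(1)$.

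Let $W_T(A,X)$ be the supremum of $R_T$ for algorithm $A$ over all sequences from $X$. For a randomized algorithm we use the expectation of $R_T$.

### 2.2 The Trace of a Set of Examples

For a finitely supported distribution $P$ with mean $\mu$ and covariance $C$, define

$$\tau(P)=\tfrac12\operatorname{tr}\big(H(\mu)C\big),\qquad \tau(X)=\sup_{P\text{ on }X}\tau(P).$$

Write $X^\eta$ for the closed $\eta$-neighborhood of $X$. We use two properties.

1. $\tau(\operatorname{conv}X)=\tau(X)$. Replacing each atom by a distribution on $X$ with that mean preserves $\mu$ and can only increase $C$.
2. $\tau(X^\eta)\to\tau(X)$ as $\eta\to0$. Moving each atom by at most $\eta$ changes $\mu$ and $C$ by $O(\eta)$.

An algorithm $A$ has **ratio** $\lambda$ if

$$\limsup_{T\to\infty}\frac{W_T(A,X)}{\ln T}\le\lambda\,\tau(X)\tag{2.1}$$

for every compact $X\subset\mathbf M$. By Theorem 3.4 this agrees with the definition in the introduction.

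## 3 Density Estimation with Examples in Arbitrary Order

Let $C_t=\frac1t\sum_{i\le t}(x_i-\bar x_t)(x_i-\bar x_t)'$. Define the vector

$$\beta(\mu,C)=\tfrac12\nabla_\mu\operatorname{tr}\big(H(\mu)C\big),$$

where $C$ is held fixed in the differentiation. We abbreviate

$$\tau_t=\tfrac12\operatorname{tr}(H(\bar x_t)C_t),\quad \beta_t=\beta(\bar x_t,C_t),\quad z_t=x_t-\bar x_{t-1},\quad q_t=q(x_t,\bar x_{t-1}).$$

Both algorithms below start at $\theta_1=f(\mu_1)$ for a fixed $\mu_1\in\mathbf M$. For $t\ge2$ they predict as follows.

**Averaging algorithm:**
$$\theta_t=f(\mu_t),\qquad \mu_t=\frac{n_0\mu_1+\sum_{i<t}x_i}{n_0+t-1},\qquad n_0\ge0.$$

**Corrected algorithm:**
$$\theta_t=f(\bar x_{t-1})-\beta_{t-1}/t.$$

The incremental off-line and forward algorithms of [AW99] are averaging algorithms whose values of $n_0$ differ by one.

In the corrected algorithm we omit the correction whenever twice the correction would lead out of $\Theta$. This happens in only $O(1)$ trials. It also keeps the predictions in a compact subset of $\Theta$, since each is the midpoint of a point of $f(\operatorname{conv}X)$ and a point in a bounded part of $\Theta$. Neither algorithm uses $X$ or $T$.

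**Lemma 3.1** *Suppose that the predictions stay in a compact subset of $\Theta$ and that $\theta_t=f(\bar x_{t-1})+u_t/t$ with $u_t=O(1)$. Then for $t\ge2$,*
$$R_t-R_{t-1}=(q_t-u_t\cdot z_t)/t+O(t^{-2}).$$

**Proof:** Put $\mu=\bar x_{t-1}$, so that $\bar x_t=\mu+z_t/t$. By duality, $L_t(f(\mu))=-F(\mu)-f(\mu)\cdot z_t$. This gives the one-trial identity of [AW99]:
$$L_t(f(\mu))+tF(\bar x_t)-(t-1)F(\mu)=t\Delta_F(\bar x_t,\mu).$$
The right side is $q_t/t+O(t^{-2})$ by Taylor's theorem. The gradient of $L_t$ at $f(\mu)$ is $-z_t$. So moving from $f(\mu)$ to $\theta_t$ adds $-u_t\cdot z_t/t+O(t^{-2})$. □

**Lemma 3.2** *For $t\ge2$,*
$$\tau_t-\tau_{t-1}=(q_t-\tau_{t-1}+\beta_{t-1}\cdot z_t)/t+O(t^{-2}).$$

**Proof:** We have $C_t=\frac{t-1}tC_{t-1}+\frac{t-1}{t^2}z_tz_t'$. Hence $C_t-C_{t-1}=(z_tz_t'-C_{t-1})/t+O(t^{-2})$. Expand $\frac12\operatorname{tr}(H(\mu)C)$ to first order in both $\mu$ and $C$. □

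The two lemmas determine the relative loss on each sequence up to a constant.

**Theorem 3.3** *Every averaging algorithm satisfies*
$$R_T=\sum_{t=2}^T\frac{q_t}t+O(1)=\sum_{t=1}^T\frac{\tau_t}t-\sum_{t=2}^T\beta_{t-1}\cdot(\bar x_t-\bar x_{t-1})+O(1).\tag{3.1}$$
*The corrected algorithm satisfies*
$$R_T=\sum_{t=1}^T\frac{\tau_t}t+O(1).\tag{3.2}$$

**Proof:** For an averaging algorithm, Lemma 3.1 applies with
$$u_t=n_0H(\bar x_{t-1})(\mu_1-\bar x_{t-1})+O(1/t).$$
Since $\nabla_\mu\Delta_F(\mu_1,\mu)=-H(\mu)(\mu_1-\mu)$, we get
$$-u_t\cdot z_t/t=n_0\big(\Delta_F(\mu_1,\bar x_t)-\Delta_F(\mu_1,\bar x_{t-1})\big)+O(t^{-2}).$$
These terms telescope, which proves the first equality. The second follows by summing Lemma 3.2.

For the corrected algorithm, $u_t=-\beta_{t-1}$ in all but $O(1)$ trials. The two lemmas then give
$$R_t-R_{t-1}=\tau_t-\tau_{t-1}+\tau_{t-1}/t+O(t^{-2}),$$
and we sum over $t$. □

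The last sum in (3.1) is the line integral mentioned in the introduction. No choice of prior removes it. The corrected algorithm does remove it, and what remains is optimal.

**Theorem 3.4** *For every compact $X\subset\mathbf M$, the corrected algorithm has $R_T\le\tau(X)\ln T+O(1)$. Moreover,*
$$\inf_AW_T(A,X)=(\tau(X)+o(1))\ln T,$$
*where the infimum includes algorithms that know $X$ and $T$.*

**Proof:** The upper bound follows from (3.2), because $\tau_t\le\tau(X)$.

For the lower bound fix a finitely supported $P^*$ on $X$ and a number $n>0$. Draw $P$ from the Dirichlet distribution with parameters $nP^*(x)$, and draw the examples independently from $P$. The conditional mean of $x_t$ given the past is the $\mu_t$ of the averaging algorithm with $n_0=n$ and $\mu_1$ equal to the mean of $P^*$. That algorithm therefore minimizes the expected loss in each trial.

By the law of large numbers and bounded convergence, $Eq_t\to E\tau(P)$. So by (3.1) every algorithm has expected relative loss at least $(E\tau(P)-o(1))\ln T$. Finally, $E\tau(P)\to\tau(P^*)$ as $n\to\infty$. □

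Next we limit the harm that the line integral can do. Let $K\subset\mathbf M$ be a convex body. For $\mu$ in its interior define
$$K^\mu=\{y:\ y\cdot(x-\mu)\le1\text{ for all }x\in K\},\qquad \Phi(\mu)=\ln\operatorname{Vol}(K^\mu).$$
We use Minkowski's theorem on centroids (see [Sch14]): *if a convex body $Q\subset\mathbf R^d$ has centroid $c$, then $c-Q\subseteq d\,(Q-c)$.*

**Lemma 3.5** *The function $\Phi$ is smooth, and for all $x\in K$,*
$$q(x,\mu)\le\tau(K)\big(d-\nabla\Phi(\mu)\cdot(x-\mu)\big).$$

**Proof:** For small $w$, the map $y\mapsto y/(1-y\cdot w)$ takes $K^\mu$ onto $K^{\mu+w}$. Its Jacobian is $(1-y\cdot w)^{-d-1}$, so
$$\operatorname{Vol}(K^{\mu+w})=\int_{K^\mu}(1-y\cdot w)^{-d-1}dy.$$
Hence $\Phi$ is smooth and $\nabla\Phi(\mu)=(d+1)c$, where $c$ is the centroid of $K^\mu$.

Let $g(z)=\max_{y\in K^\mu}y\cdot z$, which is the gauge of $K-\mu$. Take $z=x-\mu$, which we may assume to be nonzero. Then $g(z)\le1$, and $\mu-z/g(-z)$ lies in $K$. The distribution on this point and $x$ with mean $\mu$ has covariance $zz'/g(-z)$. Therefore
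$$q(x,\mu)\le\tau(K)\,g(-z).$$
Minkowski's theorem gives $g(-z)+c\cdot z\le d\,(g(z)-c\cdot z)$. Thus $g(-z)\le d-(d+1)c\cdot z$. □

**Theorem 3.6** *In every regular family of dimension $d$, every averaging algorithm has ratio $d$.*

**Proof:** Take $K=\operatorname{conv}X^\eta$ for small $\eta$. The averages stay in a compact subset of the interior of $K$. By Lemma 3.5,
$$q_t/t\le\tau(K)\big(d/t-\Phi(\bar x_t)+\Phi(\bar x_{t-1})\big)+O(t^{-2}).$$
The potential telescopes, so (3.1) gives $R_T\le d\,\tau(K)\ln T+O(1)$. Now let $\eta\to0$ and use Properties 1 and 2. □

### 3.1 Density Estimation with a Gaussian

For a Gaussian with fixed covariance, $H$ is constant and $\beta=0$. Then (3.1) and (3.2) coincide, and the averaging algorithms have ratio one in every dimension.

### 3.2 Density Estimation with a Gamma

For $d=1$, Theorem 3.6 says that the averaging algorithms are optimal. On $X=[a,b]$ their exact coefficient is
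$$\tau(X)=\tfrac12\max_{a\le\mu\le b}(b-\mu)(\mu-a)H(\mu).$$
A Gamma with unit shape has $H(\mu)=\mu^{-2}$, and this gives $\tau(X)=(b-a)^2/(8ab)$. The coefficient in the bound of [AW99] is of order $b^2/a^2$.

## 4 Periodic Orders

An average changes appreciably only when the number of trials is multiplied by a constant. We therefore describe orders in the time scale $s=\ln t$.

A *schedule* on a finite set $X$ is a piecewise continuous family $p(s)$ of distributions on $X$, with some period $S$. Let
$$P(s)=\int_0^\infty e^{-u}p(s-u)\,du.$$
This is the unique periodic solution of $\dot P=p-P$. Write $\gamma(s)$ and $C(s)$ for its mean and covariance. Then $\gamma$ is a closed Lipschitz curve, and $\gamma+\dot\gamma$ is the mean of $p$. The *rate* of the schedule is
$$\varphi(p)=\frac1S\int_0^SE_{x\sim p(s)}\,q(x,\gamma(s))\,ds.\tag{4.1}$$

Since $\dot C=E_{x\sim p}(x-\gamma)(x-\gamma)'-C$, the derivative of $\tau(P(s))$ is $E_pq-\tau(P)+\beta(\gamma,C)\cdot\dot\gamma$. Integrating over one period gives
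$$\varphi(p)=\frac1S\int_0^S\tau(P(s))\,ds-\frac1S\oint\beta(\gamma,C)\cdot d\gamma.\tag{4.2}$$

To turn a schedule into examples, draw a phase $U$ uniformly from $[0,S)$. Given $U$, draw $y_1,y_2,\ldots$ independently, where $y_t$ has distribution $\int_{t-1}^tp(U+\ln u)\,du$. A change of variables shows that
$$E(\bar y_t\mid U)=\gamma(U+\ln t).\tag{4.3}$$

**Lemma 4.1** *Let $\zeta$ be a sufficiently small vector. On the examples $x_t=y_t+\zeta$, every averaging algorithm satisfies, uniformly in $\zeta$,*
$$ER_T=\big(\varphi(p)+O(|\zeta|)\big)\ln T+O(1).$$

**Proof:** Let $t\ge2$ and $u\in[t-1,t]$. Given $U$, the expected distance between $\bar y_{t-1}$ and $\gamma(U+\ln u)$ is $O(t^{-1/2})$. The function $q$ is Lipschitz on compact sets, and $U+\ln u$ is uniform modulo $S$. Hence $Eq_t=\varphi(p)+O(|\zeta|+t^{-1/2})$. Apply (3.1). □

In particular, the worst-case coefficient of averaging on $X$ is at least $\varphi(p)$. The next two subsections show that this can exceed $\tau(X)$ for ordinary count data.

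### 4.1 Density Estimation with a Multinomial

Take nine draws from three categories, so that $q(x,\mu)=\frac12\sum_i(x_i-\mu_i)^2/\mu_i$. Let $X$ consist of $(3,1,5)$, $(1,5,3)$ and $(5,3,1)$.

For a distribution on $X$, let $m_i$ and $s_i$ be the first and second moments of $(x_i-3)/2$. Then $\sum_is_i=2$ and $\sum_is_im_i=0$. It follows that
$$\tau(P)=\sum_i\frac{2(s_i-m_i^2)}{3+2m_i}=\frac43-\sum_i\frac{2m_i^2(1-4s_i/9)}{3+2m_i}.$$
So $\tau(X)=4/3$.

Now cycle through the three examples in the order listed, giving each a run of duration $\ln2$. During the run of $x=(5,3,1)$, the curve $\gamma$ moves from $(15,25,23)/7$ to $(25,23,15)/7$. This run contributes $\frac12\sum_ix_i\int d\gamma_i/\gamma_i=\ln(23/9)$ to the integral in (4.1). By symmetry so do the other two. Hence $\varphi(p)=\log_2(23/9)>4/3$.

### 4.2 Density Estimation with a Poisson

For $d$ independent Poisson counts, $H(\mu)=\operatorname{diag}(1/\mu_i)$. Let $d$ be large and $b=\lfloor\sqrt{d/\ln d}\rfloor$. For $0\le j\le d$, let the $i$-th coordinate of $x^{(j)}$ be $d^2$ if $i<j$, be $bd^2$ if $i=j$, and be $1$ if $i>j$.

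If $P$ gives $x^{(j)}$ the probability $p_j$, then $\mu_i\ge1+(d^2-1)\sum_{j\ge i}p_j$. Comparison with an integral gives $\sum_{i\ge1}p_i/\mu_i\le2\ln d/(d^2-1)$. Thus
$$2\tau(P)\le\sum_i\frac{Ex_i^2}{\mu_i}\le d^3+b^2d^4\sum_{i\ge1}\frac{p_i}{\mu_i}\le4d^3.$$

Play $x^{(1)},\ldots,x^{(d)}$ for a duration $1/d$ each, and then $x^{(0)}$ for a duration $\ln(bd^2)$. Coordinate $j$ of $\gamma$ is at most $2$ when the run of $x^{(j)}$ begins. It lies between $d/2$ and $bd^2/2$ when that run ends. The run therefore contributes at least
$$\frac12\int\frac{bd^2-\gamma_j}{\gamma_j}\,d\gamma_j\ge\frac{bd^2}4\ln\frac d4.$$
The period is at most $1+3\ln d$, so $\varphi(p)=\Omega(bd^3)$. The averaging algorithms thus miss the optimal coefficient by a factor $\Omega(\sqrt{d/\ln d})$.

## 5 Algorithms that Keep Only the Sufficient Statistic

An algorithm is **sum-based** if $\theta_t$ is a measurable function of $t$, $T$, $\bar x_{t-1}$ and independent random bits. No smoothness is required.

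Such an algorithm could defend itself against a single loop by predicting ahead along the loop. To prevent this we use two schedules. Call $p_+$ on $X_+$ and $p_-$ on $X_-$ *opposite* if they have the same period and $\gamma_-$ traces the curve $\gamma_+$ backwards, possibly at a different speed.

**Lemma 5.1** *Suppose that two opposite schedules satisfy*
$$\varphi(p_+)+\varphi(p_-)>\lambda\big(\tau(X_+)+\tau(X_-)\big).$$
*Then for all small $\eta>0$, every sum-based algorithm violates (2.1) on $X_+^\eta$ or on $X_-^\eta$.*

**Proof:** Choose the sign with a fair coin and generate $y_t$ from the chosen schedule. Independently draw one vector $\zeta$ from a density $k=\kappa^4$, where $\kappa$ is smooth and supported in the ball of radius $\eta$. Present $x_t=y_t+\zeta$. We show that on this random sequence no sum-based algorithm gains more than $O(1)$ over averaging.

Fix $t\ge2$ and let $m=E(x_t\mid\bar x_{t-1})$. A sum-based algorithm has expected loss at least $-EF(m)$ in trial $t$. Its expected gain over the prediction $f(\bar x_{t-1})$ is therefore at most $E\Delta_F(m,\bar x_{t-1})$. This is at most a constant times $E|m-\bar x_{t-1}|^2$. The gain in the first trial is bounded, so it suffices to prove
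$$E|m-\bar x_{t-1}|^2=O(t^{-2}).\tag{5.1}$$

Write $\gamma$ for the curve of the chosen schedule. Put $s=U+\ln(t-1)$ and $h=\ln\frac t{t-1}$, and let
$$N=\bar y_{t-1}-\gamma(s),\qquad V=t\int_0^h\dot\gamma(s+u)\,du.$$
Condition on the sign and on $U$. By (4.3), $N$ has mean zero and $y_t$ has mean $\gamma(s)+V$. Also $E|N|^4=O(t^{-2})$, and $N$, $y_t$, $\zeta$ are independent. Both $N$ and $V$ are bounded.

Now remove the conditioning and define
$$\pi(x)=E\,k(x-\gamma(s)-N),\qquad \nu(x)=E\big[k(x-\gamma(s)-N)(V-N)\big].$$
Then $\pi$ is the density of $\bar x_{t-1}$, and the left side of (5.1) equals $\int_{\pi>0}|\nu|^2/\pi$.

The first and second derivatives of $k$ are $O(\kappa^2)$, and $\kappa$ is Lipschitz. So within distance $|N|+O(1/t)$ of $x-\gamma(s)-N$ these derivatives are $O(\Xi)$, where
$$\Xi=\sqrt{k(x-\gamma(s)-N)}+|N|^2+t^{-2}.$$
Taylor's theorem, with $k$ and $\nabla k$ on the right evaluated at $x-\gamma(s)$, gives
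$$k(x-\gamma(s)-N)(V-N)=kV-(\nabla k\cdot N)V-kN+O(|N|^2\,\Xi).$$
The two terms linear in $N$ have mean zero. The first term is
$$k(x-\gamma(s))V=t\int_0^hk(x-\gamma(s+u))\,\dot\gamma(s+u)\,du+O(\Xi/t).$$
Averaged over $U$, its main part becomes $(th/S)\oint k(x-\gamma)\,d\gamma$. This averages to zero over the sign, because the schedules are opposite. By the Cauchy–Schwarz inequality,
$$|\nu(x)|=O\Big(E\big[(|N|^2+1/t)\,\Xi\big]\Big)=O\big(t^{-1}\sqrt{\pi(x)}+t^{-2}\big).$$

Where $\pi\ge t^{-2}$, this gives $|\nu|^2/\pi=O(t^{-2})$. Elsewhere the same bound follows from $|\nu|=O(\pi)$. Since $\pi$ is supported in a fixed bounded set, (5.1) holds.

Together with Lemma 4.1 we obtain, for every sum-based $A$,
$$W_T(A,X_+^\eta)+W_T(A,X_-^\eta)\ge\big(\varphi(p_+)+\varphi(p_-)-O(\eta)\big)\ln T-O(1).$$
Only the constant in the last term depends on $\eta$. Property 2 completes the proof. □

### 5.1 Families that Force the Factor $d$

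We drive the average up a staircase with one step in each coordinate direction. The family will be strongly curved in at most one direction at any point, which keeps $\tau$ small. On the staircase that direction is always the direction of travel.

**Theorem 5.2** *For every $d$ and every $\lambda<d$ there is a regular family of smooth, positive, log-concave densities on $\mathbf R^d$ in which no sum-based algorithm has ratio $\lambda$.*

**Proof:** The quantities $\tau$ and $\varphi$ depend on the family only through $H$. We first compute them for the Hessian of a convex function $F_0$, and then approximate $F_0$ by an exponential family. Fix a small $\epsilon>0$ and put $a=1/\epsilon$. Let $b_j=B^j$, where $B\ge a$ is large.

*The function.* Let $\sigma(w)=(1+w^2)^{-1/2}$, and let $\psi$ have second derivative $\sigma$. Choose smooth, compactly supported functions on $\mathbf R$ as follows.

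- The function $\rho$ takes values in $[0,1]$ and is symmetric about $\frac12$. It equals $1$ on $[\epsilon,1-\epsilon]$ and vanishes outside $(\epsilon/2,1-\epsilon/2)$.
- The function $\tilde\rho$ is symmetric about $\frac12$, satisfies $0\le\tilde\rho\le\epsilon\sigma$, and has the same integral as $\rho$. This is possible because $\sigma(w)$ decays only like $1/|w|$.
- The function $\xi$ has second derivative $\rho-\tilde\rho$. It can be taken compactly supported because $\rho-\tilde\rho$ has zero integral and zero first moment.
- The function $\chi$ takes values in $[0,1]$, vanishes on $(-\infty,1-\epsilon/2]$, and has $\chi(1)=1$.

With $\Pi_j=\prod_{i<j}\chi(\mu_i)$, define
$$F_0(\mu)=\sum_{j=1}^d\frac{3\epsilon\,\psi(\mu_j)+\xi(\mu_j)\Pi_j}{b_j},\qquad Q=\operatorname{diag}\frac{\rho(\mu_j)\Pi_j}{b_j},\qquad D=\operatorname{diag}\frac{\sigma(\mu_j)}{b_j}.$$
At most one entry of $Q$ is nonzero, since $\rho(\mu_i)\ne0$ forces $\Pi_j=0$ for all $j>i$.

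The terms of $\nabla^2F_0$ in which no factor $\chi$ is differentiated form a diagonal matrix between $Q+2\epsilon D$ and $Q+3\epsilon D$. Any other term of summand $j$ sits in a position $(i,l)$ or $(l,i)$ with $i<j$ and $l\le j$. It is $O(1/b_j)$, and it vanishes unless $\mu_i$ and $\mu_l$ lie in a bounded interval. Neither the constant nor the interval depends on $B$. After multiplication by $D^{-1/2}$ on both sides, such a term is $O(\sqrt{b_ib_l}/b_j)=O(B^{-1/2})$. So for large $B$ and all $\mu$,
$$Q+\epsilon D\preceq\nabla^2F_0\preceq Q+4\epsilon D.\tag{5.2}$$

*The examples.* Let $e_j$ be the unit vectors, $v_0=0$ and $v_j=e_1+\cdots+e_j$. Put
$$X_+=\{v_{j-1}+b_je_j\}_{j=1}^d\cup\{-a\,v_d\},\qquad X_-=\{v_j-b_je_j\}_{j=1}^d\cup\{(1+a)v_d\}.$$
Coordinate $j$ lies in $[-a,b_j]$ on $X_+$ and in $[1-b_j,1+a]$ on $X_-$. The variance of a variable in an interval is at most the product of the distances from its mean to the two ends. So on either set the variance of coordinate $j$ is at most $2b_j(1+a+|\mu_j|)$. When $\mu_j\in[0,1]$ it is at most $b_j(1+a)$. By (5.2),
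$$2\tau(X_\pm)\le(1+a)+8\epsilon d\,(2+a)\le(2+a)(1+8\epsilon d).\tag{5.3}$$

*The schedules.* While a single example $x$ is played, $\gamma-x$ shrinks like $e^{-s}$. The schedule $p_+$ plays $v_{j-1}+b_je_j$ for a duration $\ln\frac{b_j}{b_j-1}$, for $j=1,\ldots,d$. It then plays $-a\,v_d$ for a duration $\ln\frac{1+a}a$. Its curve is the polygon $v_0,v_1,\ldots,v_d,v_0$.

The schedule $p_-$ plays $v_j-b_je_j$ for $j=d,\ldots,1$ and then $(1+a)v_d$, with the corresponding durations. It traces the same polygon backwards. The common period satisfies $S\le\epsilon+d/(B-1)$.

On the edge between $v_{j-1}$ and $v_j$ we have $\Pi_j=1$. There $x-\gamma$ is parallel to $e_j$ and has length at least $b_j-1$, and $ds=|d\gamma_j|/|x-\gamma|$. By (5.2), this edge contributes at least $\frac12(b_j-1)(1-2\epsilon)/b_j$ to the integral in (4.1). With (5.3) we get
$$\frac{\varphi(p_\pm)}{\tau(X_\pm)}\ge\frac{d\,(1-2\epsilon)(1-1/B)}{\big(\epsilon+\frac d{B-1}\big)\big(2+\frac1\epsilon\big)(1+8\epsilon d)}.$$
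This exceeds $\lambda$ if we take $\epsilon$ small and then $B$ large. The two ratios still exceed $\lambda$ for $F_1=F_0+\delta|\mu|^2/2$ when $\delta>0$ is small.

*The family.* The function $F_1$ is strongly convex, with bounded second and third derivatives. Take $P_0(x)=\exp(-nF_1(x))$. This defines a regular log-concave family with $\Theta=\mathbf M=\mathbf R^d$.

Every natural parameter has the form $n\nabla F_1(m)$. Under this parameter, $u=\sqrt n(x-m)$ has density proportional to
$$\exp\big(-n\Delta_{F_1}(m+u/\sqrt n,\,m)\big)=\exp\big(-\tfrac12u'\nabla^2F_1(m)u+O(|u|^3/\sqrt n)\big).$$
This is at most $e^{-\delta|u|^2/2}$. By dominated convergence, uniformly in $m$, the mean of $x$ is $m+O(n^{-1/2})$ and $n$ times its covariance tends to $\nabla^2F_1(m)^{-1}$. Hence $H/n\to\nabla^2F_1$ uniformly.

The ratios $\varphi(p_\pm)/\tau(X_\pm)$ do not change when $H$ is scaled. So they exceed $\lambda$ for large $n$, and Lemma 5.1 applies. □

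### 5.2 The General Case

Outside the two cases of Sections 3.1 and 3.2, a gap occurs in every family. Small triangles of examples are enough to exhibit it.

**Theorem 5.3** *For a regular family the following are equivalent.*

*(a) The averaging algorithms have ratio one.*

*(b) Some sum-based algorithm has ratio one.*

*(c) Either $d=1$, or the family is Gaussian with fixed covariance.*

**Proof:** Section 3 shows that (c) implies (a), and clearly (a) implies (b). Suppose that (c) fails. If $\nabla^3F$ vanished everywhere, then $G$ would be quadratic and the family Gaussian. So after an affine change of coordinates we may assume that $0\in\mathbf M$, $H(0)=I$ and $\Lambda=\nabla^3F(0)\ne0$. We treat $\Lambda$ as a symmetric trilinear form, and for a matrix $C$ we write $\Lambda[C,w]=\sum_{ijl}\Lambda_{ijl}C_{ij}w_l$.

*The triangle.* The polynomial $\Lambda[u,v,u+v]$ is not identically zero, as one sees by taking $u=v$. Since $d\ge2$, the acute triangles form a nonempty open set. So some acute triangle has edge vectors with $u_1+u_2+u_3=0$ and $\Lambda[u_1,u_2,u_3]\ne0$. Translate and scale it so that its vertices $w_1,w_2,w_3$ are unit vectors in a plane through the origin. The origin is then its circumcenter and lies inside it. From now on $w$ ranges over this plane.

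Let $C_0+J(w)$, with $J$ linear, be the affine matrix function that equals $w_jw_j'$ at $w_j$. Its trace is identically one. The form $\alpha=\Lambda[J(w),dw]$ has linear coefficients. So its integral around a closed curve is a fixed multiple of the signed area enclosed.

To see that this multiple is nonzero, integrate $\Lambda[C_0+J(w),dw]$ along the edge $u=w_j-w_i$. The result is
$$\tfrac12\big(\Lambda[w_i,w_i,u]+\Lambda[w_j,w_j,u]\big)=\tfrac13\big(\Lambda[w_j,w_j,w_j]-\Lambda[w_i,w_i,w_i]\big)+\tfrac16\Lambda[u,u,u].$$
Around the triangle, the first term on the right telescopes and $C_0$ contributes nothing. Hence
$$\oint\alpha=\tfrac16\sum_l\Lambda[u_l,u_l,u_l]=\tfrac12\Lambda[u_1,u_2,u_3]\ne0.$$
Orient the plane so that $\oint\alpha=-c\cdot(\text{signed area})$ with $c>0$.

*The examples.* Let $X_\pm=\{\pm\epsilon w_1,\pm\epsilon w_2,\pm\epsilon w_3\}$. Below, the constants in $O(\cdot)$ do not depend on $\epsilon$. The distribution $P$ on $X_\pm$ with mean $\epsilon w$ has covariance
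$$\epsilon^2\big(C_0\pm J(w)-ww'\big).\tag{5.4}$$
Define a vector $a$ in the plane by $\Lambda[C_0,w]=2a\cdot w$. Expanding $H(\epsilon w)$ gives
$$2\tau(P)/\epsilon^2=1-|w|^2+2\epsilon\,a\cdot w+O(\epsilon|w|^2).$$
Maximizing over $w$, we find $2\tau(X_\pm)/\epsilon^2\le1+\epsilon^2|a|^2+O(\epsilon^3)$. So for fixed $r>0$, on the circle $|w-\epsilon a|=\epsilon r$,
$$\tau(P)\ge\tau(X_\pm)-\epsilon^4r^2/2-O(\epsilon^5).\tag{5.5}$$

*The schedules.* Choose $v>0$ so that the triangle contains the disc of radius $2v$ about the origin. Let $w_\pm(s)$ run around the circle at speed $v$, in the positive and the negative direction respectively. For small $\epsilon$ there is a distribution $p_\pm(s)$ on $X_\pm$ with mean $\epsilon(w_\pm+\dot w_\pm)$. These schedules are opposite, with $\gamma_\pm=\epsilon w_\pm$ and $S=2\pi\epsilon r/v$.

Insert (5.4) into the line integral of (4.2). The part with $C_0$ is zero, because $\beta(\mu,C_0)$ is a gradient in $\mu$. Since $|w|=O(\epsilon)$ on the circle, the rest gives
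$$-\frac1S\oint\beta\cdot d\gamma_\pm=\mp\frac{\epsilon^3}{2S}\oint_{w_\pm}\alpha+O(\epsilon^5)=\frac{\epsilon^4crv}4+O(\epsilon^5).$$
Take $r=cv/4$. Then (4.2) and (5.5) yield
$$\varphi(p_\pm)\ge\tau(X_\pm)+\epsilon^4r^2/2-O(\epsilon^5).$$
For small $\epsilon$, Lemma 5.1 applies with $\lambda=1$. Thus (b) fails. □

Both lower bounds rely on the algorithm not being told which of two sets the examples come from. If $X$ and $T$ are given, the remaining game depends on the past only through the sum, and so the sum is enough.

## 6 Relationship to Bias Reduction

For $n$ independent examples with mean $\mu$ and covariance $C$, the leading bias of $f(\bar x_n)$ as an estimate of $f(\mu)$ is $\beta(\mu,C)/n$. The corrected algorithm subtracts an estimate of this bias. Equation (3.2) shows that this statistical device also gives worst-case guarantees.

Third derivatives are not needed to implement it. Let $\bar x_{n,-i}$ be the average with example $i$ left out. Taylor expansion of the jackknife estimate [Que56] gives
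$$nf(\bar x_n)-\frac{n-1}n\sum_{i=1}^nf(\bar x_{n,-i})=f(\bar x_n)-\frac{\beta_n}{n+1}+O(n^{-2}).$$
By Lemmas 3.1 and 3.2, predicting with the jackknife, under the same safeguard, also satisfies (3.2).

It matters that the covariance is the empirical one. Firth's bias reduction [Fir93] amounts, to first order, to using the model covariance $H(\mu)^{-1}$. Then $\beta=\frac12\nabla\ln\det H$ is a gradient. Its effect telescopes like that of a prior and changes the relative loss by only $O(1)$.

## 7 Conclusion

Predicting from the sufficient statistic costs nothing, to leading order, in one dimension and for the Gaussian. In every other regular family it raises the coefficient of $\ln T$ on some set of examples, and over all families of dimension $d$ the supremum of this price is exactly $d$. Storing the empirical covariance removes the price. The resulting parameters still do not depend on the order of the past examples.

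Several questions remain. We do not know the best sum-based ratio for a given classical family. For the Poisson, the ratio of averaging lies between order $\sqrt{d/\ln d}$ and $d$. Our additive constants may grow as the examples approach the boundary of the expectation space, and we have not treated examples on the boundary. Finally, it would be interesting to know how few additional averages suffice for ratio one.
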